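# Optimal Delay Scaling Under Fading and Partial Channel Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a wireless downlink with $N$ users and load $\rho$, whose scheduler sees only estimates of the channel states. Mondal and Sharma gave a throughput-optimal policy with mean delay $O(N/(1-\rho))$. For independent users with bounded rates and light-tailed arrivals, we give a throughput-optimal policy with mean delay
$$O\Big(\frac{N}{\sqrt{1-\rho}}+\frac{(\log N)^{3/2}}{1-\rho}\Big).$$
We prove a matching lower bound for every policy on an ON/OFF system with one-bit estimates. We also show that $N/(1-\rho)$ cannot be improved if the estimates of different users may be dependent.

## 1 Introduction

In every slot, a base station must decide which users to serve and at what rates. When it knows the channel states, the MaxWeight rule of Tassiulas and Ephremides [2] stabilizes the queues throughout the interior of the stability region.

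In cellular systems, however, each user reports only a coarse summary of its own channels. Gopalan *et al.* [3] treat a scheduler that observes a subset of the channels. Ouyang *et al.* [4] treat rate adaptation on one channel with noisy estimates. Mondal and Sharma [1] consider several channels, allow the estimates of a user to be dependent across channels, and prove that a MaxWeight rule is throughput-optimal. The geometry of stability regions under fading is studied in [5].

Delay is less well understood. Neely [6] shows that the delay of MaxWeight does not grow with $N$ for perfectly observed ON/OFF channels. For multi-rate channels he gives an $O(N/(1-\rho))$ bound, and an example in which every policy has delay $\Omega(N)$. Theorem 4 of [1] extends the upper bound to partial channel information. Heavy-traffic analyses [7, 8] fix the system and let $\rho\to1$, and [9, 10] give finite-time bounds for general switches. Joint scaling in size and load has been studied mostly for input-queued switches [11, 12]. To our knowledge, $O(N/(1-\rho))$ has remained the best general bound for the multi-rate downlink under any policy, even for independent users and perfect estimates. Each of its two factors is necessary. We show that their product is not.

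This paper makes the following contributions.

- We construct a throughput-optimal policy with mean delay $O\big(N/\sqrt{1-\rho}+(\log N)^{3/2}/(1-\rho)\big)$. It does not know the arrival rates, and no symmetry or resource-pooling condition is needed.
- We show that this is the exact worst-case order, including the exponent $3/2$.
- We show that independence of the estimates across users, which [1] does not assume, is needed for any improvement of the order $N/(1-\rho)$.

The main new step is Lemma 1. It shows that independence forces enough near-ties between users for a little spare capacity to be relayed along all of them. This resembles chaining in flexible manufacturing [16]. Several other ideas are borrowed. The square-root law and the style of its lower bound come from Berry and Gallager [13]; see also [14]. Buffer control by a state-dependent drift goes back at least to Tse [15], and frames with a separately cleared residue are used in [11]. The exponent $3/2$ comes from the matching theorems of Leighton and Shor [17] and Shor [19]. Appendix D adapts Talagrand's proof of the former [18].

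Section 2 gives the model and Section 3 the stability region. Section 4 describes the policy. Section 5 states the delay bound, Section 6 states the lower bounds, and Section 7 concludes. Proofs are in the appendices.

## 2 System Model

There are $N\ge2$ users and $M$ channels. In slot $t$, $A_i(t)$ packets arrive for user $i$. The vectors $A(t)$ are i.i.d. with mean $\lambda$. We write $|y|=\sum_i|y_i|$ for a vector $y$.

Channel $j$ can carry $X_{ij}(t)$ packets to user $i$. The scheduler sees only the estimates $S(t)=(S_1(t),\dots,S_N(t))$, which take countably many values. The pairs $(X(t),S(t))$ are i.i.d. over slots and independent of the arrivals, and their law is known. The scheduler gives channel $j$ to a user $I_j(t)$ at an integer rate $R_j(t)\ge0$. Starting from empty queues,
$$Q_i(t+1)=(Q_i(t)-\mu_i(t))^++A_i(t),\qquad \mu_i(t)=\sum_jR_j(t)\,\mathbf 1\{I_j(t)=i,\ R_j(t)\le X_{ij}(t)\}.$$
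A policy may randomize, and may use $S(t)$ and all past estimates, arrivals and values of $\mu_i$. (A scheduler that sees only departures can sample $\mu_i$ from its conditional law.)

The *effective rate* of user $i$ on channel $j$ is
$$c_{ij}=\max_r\ r\,\mathbb P(X_{ij}\ge r\mid S).$$
We make three assumptions.

- **(A1)** The vectors $(X_{i1},\dots,X_{iM},S_i)$ are independent across users. Dependence within a user is arbitrary.
- **(A2)** $X_{ij}\in\{0,\dots,b\}$, and $\sum_j\mathbb E c_{ij}\ge\mu_0>0$ for every $i$.
- **(A3)** $\mathbb E[A_ie^{|A|/a}]\le3\lambda_i$ for every $i$, where $a>0$ is a constant.

Assumption (A1) holds when channels are independent across users and each user reports on its own channels, as in the LTE setting that motivates [1]. The parameter $\mu_0$ also appears in the bound of [1]. Assumption (A3) holds for arbitrarily dependent arrivals with $|A|\le a$. It also holds, with $a=2Mb+1$, for independent Bernoulli, binomial or Poisson arrivals with $|\lambda|\le Mb$. The bounded rates in (A2) and the exponential moment in (A3) are stronger than the second moments assumed in [1].

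We regard $M,b,a,\mu_0$ as fixed and known. The letter $C$ denotes a constant that depends only on them and may change from line to line.

## 3 The Network Stability Region

**Definition 1.** The mean backlog is $\overline Q=\limsup_t t^{-1}\sum_{s<t}\mathbb E|Q(s)|$. The network is *stable* if $\overline Q<\infty$. Following Little's law, the mean delay is $\overline D=\overline Q/|\lambda|$.

For $w\ge0$, let
$$h(w)=\sum_j\mathbb E\max_iw_ic_{ij}.$$
By (A2), $h(w)\ge\mu_0\|w\|_\infty$. A *static rule* is a randomized decision that depends only on the current estimates.

**Theorem 1.** *The closure of the set of stabilizable arrival rates is*
$$\Lambda=\{m\ge0:\ w\cdot m\le h(w)\text{ for all }w\ge0\}.$$
*Every $m\in\Lambda$ is the mean service vector of a static rule.*

**Proof.** See Appendix A.

This characterization is standard. We include it because the formula in [1, Theorem 1] covers only rules that give all channels to one user. That set equals $\Lambda$ for $M=1$ but can be smaller otherwise. For example, if $M=N=2$ and $X_{ij}=\mathbf 1\{i=j\}$, it is a triangle, while $\Lambda$ is the unit square.

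The *load* is $\rho=\rho(\lambda)=\min\{r\ge0:\lambda\in r\Lambda\}$. It is continuous and nondecreasing in $\lambda$, and $|\lambda|\ge\mu_0\rho$.

### 3.1 An example

Take $M=b=1$. Independently, each user reports $S_i=1$ with probability $1/N$ and $S_i=0$ otherwise. Its channel is surely ON if $S_i=1$, and is ON with probability $1/2$ if $S_i=0$.

Consider the rule that serves the lowest-indexed user reporting 1, and serves user 1 if there is none. Its mean service is
$$\nu^\circ_i=\tfrac1N\big(1-\tfrac1N\big)^{i-1}+\tfrac12\big(1-\tfrac1N\big)^N\mathbf 1\{i=1\}.$$
For the following weights, this rule maximizes $w_ic_{i1}$ in every slot:
$$h(w)=w\cdot\nu^\circ\quad\text{whenever }w_1\ge\dots\ge w_N\ge w_1/2. \tag{1}$$
With independent Bernoulli arrivals of rates $\rho\nu_i^\circ$, the load is therefore exactly $\rho$. Assumptions (A1)–(A3) hold with $\mu_0=1/2$ and $a=3$. Section 6 shows that this system is a worst case.

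## 4 A throughput-optimal policy

We first suppose that $\varepsilon\in(0,1]$ and $\lambda\in(1-\varepsilon)\Lambda$ are known. Section 4.3 removes this assumption.

### 4.1 Offers

Let $U_{ij}$ be independent of each other and of the estimates. Each is $0$ with probability $\varepsilon/4$, and is otherwise uniform on $[1-\varepsilon/2,1-\varepsilon/4]$. Put $\tilde c_{ij}=U_{ij}c_{ij}$. Its law has an atom at $0$ and no other atom.

An *offer* $\omega$ on channel $j$ consists of a user $i(\omega)$ and a size $c(\omega)\in(0,b]$. Let the offers form a Poisson process with the finite intensity
$$\kappa_j\big(\{i\}\times(y,b]\big)=-\log\mathbb P(\tilde c_{ij}\le y).$$
The largest size offered by user $i$, or $0$ if there is none, has the law of $\tilde c_{ij}$. By (A1), the joint laws over $i$ agree as well. Offers are only a device for describing points of $\Lambda$.

Given weights $w^*>0$, rank the offers on each channel by $w^*_{i(\omega)}c(\omega)$, and write $\omega'\succ\omega$ if $\omega'$ ranks higher. Ties have probability zero. Let $\pi$ be the measure, on the disjoint union of the $M$ offer spaces, which on each channel is the law of the top offer. It has mass at most 1 per channel. Let $\pi_i$ be its restriction to the offers of user $i$, and let $\nu_i=\int c\,d\pi_i$.

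A *band* $\mathcal C$ of level $\ell\in\{0,1,\dots\}$ is the set of offers on one channel with size in $(bq/16,bq]$, where $q=16^{-\ell}$. The *position* of $\omega\in\mathcal C$ is
$$x(\omega)=\pi\{\omega'\in\mathcal C:\omega'\succ\omega\}.$$
Under $\pi$, positions have Lebesgue measure on $[0,\pi(\mathcal C)]$. For a measurable function $z$ on offers, define
$$\operatorname{cost}_{\mathcal C}(z)=\sup_{0\le s\le\pi(\mathcal C)}\Big[\int_{\mathcal C\cap\{x\le s\}}z\,d\pi+\int_{\mathcal C}\big(|z|-|x-s|\big)^+d\pi\Big].$$

**Lemma 1.** *The weights $w^*$ can be chosen so that $\nu_i>\lambda_i$ for all $i$. If $|z|\le1$ and*
$$b\sum_{\mathcal C}q\operatorname{cost}_{\mathcal C}(z)\le\varepsilon\mu_0/8, \tag{2}$$
*then the vector $m(z)$ with entries $m_i(z)=\nu_i+\int cz\,d\pi_i$ lies in $(1-\varepsilon/8)\Lambda$.*

**Proof.** See Appendix B.

Thus changing every rate by a fraction $d$ costs only $O(d^2)$, provided the changes cancel over stretches of positions of length $d$. We fix $w^*$ as in the lemma.

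### 4.2 The Relay policy

The policy uses large constants $\Gamma,C_1,C_2$. They are chosen in this order and depend only on $M,b,a,\mu_0$. Let $\eta=\varepsilon/C_2$, and let $K\ge2$ be the power of two with $K\le\min(N,\eta^{-1/2})<2K$. Put
$$n=\log_2K,\qquad d=K\eta\le\min(1/K,\sqrt\eta).$$
Time is divided into frames of $T$ slots, where $T$ is the least multiple of $K$ such that
$$B:=\eta T\ \ge\ C_1\big(N/d+n^{3/2}/\eta\big).$$

Each user has a *current* queue, which receives the arrivals, and an *overflow* queue. At the end of a frame, the current queue is moved into the overflow queue. Service is always addressed to one of the two, so their sum is at least $Q_i$.

We count time from the start of the frame. Let $\tilde\mu_i(t)$ be the service offered to current queue $i$, and let $m_i(t)$ be its conditional mean given the past. The *noise* is
$$\xi_i(t)=A_i(t)-\lambda_i-\tilde\mu_i(t)+m_i(t).$$

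In a band of level $\ell$, put $\delta=8^\ell/K$. *Bin* $k$ consists of the offers with $(k-1)\delta\le x<k\delta$. It is *full* if $k\delta\le\pi(\mathcal C)$. A band has at most $K$ bins of positive mass, and only the last can fail to be full.

In each slot the policy does the following.

1. **User controllers.** Let
$$B_i=B/N+B\sum_{\mathcal C}4^{-\ell}\pi_i(\mathcal C).$$
Let $\varphi_i(y)=\tan^2(y/B_i)$ for $|y|\le B_i\arctan\sqrt{3n}$, continued along its tangent lines outside this interval. Set $Z_i(0)=0$ and
$$Z_i(t+1)=Z_i(t)+\xi_i(t)-\nu_i\theta_i(t).$$
User $i$ is *active* at time $t$ if $\varphi_i(Z_i(s))\le3n$ for all $s\le t$. Put $\theta_i(t)=\Gamma\varphi_i'(Z_i(t))$ if it is active, and $\theta_i(t)=0$ otherwise.

2. **Bin controllers.** Consider a band with $\bar k\ge1$ full bins. Split the frame into $1/\delta$ blocks of $\tau=\delta T$ slots; both numbers are integers. Put $L=d\delta\tau$ and
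$$\chi_k(t)=\sum_i\pi_i(\text{bin }k)\,\xi_i(t)/\nu_i .$$
Let $Y_k(r)$ be the sum of $\chi_1+\dots+\chi_k$ over block $r$, with $Y_0=0$. For $0\le k\le\bar k$, set $H_k(0)=-Lk$ and
$$H_k(r)=\max_{0\le k'\le\bar k}\big\{H_{k'}(r-1)+Y_{k'}(r)-L\mathbf 1\{k'>0\}-L|k-k'|\big\},$$
$$G_k(r)=H_k(r-1)+Y_k(r)-H_k(r).$$
During block $r+1$, let $\zeta_k$ be $(G_k(r)-G_{k-1}(r))/(\delta\tau)$, clipped to $[-3d,3d]$. During block 1, let $\zeta_k=0$.

3. **Target.** On a full bin $k$, let $z(\omega)=\theta_{i(\omega)}-\bar\theta_k+\zeta_k$, where $\bar\theta_k$ is the $\pi$-average of $\theta_{i(\omega)}$ over the bin. Elsewhere let $z(\omega)=\theta_{i(\omega)}$. If $|z|\le1$ and (2) holds, set $m(t)=m(z)$. Otherwise set $m(t)=m(0)=\nu$, and call the slot *skipped*.

4. **Service.** With probability $1-\varepsilon/8$, serve the current queues by a static rule with mean $m(t)/(1-\varepsilon/8)$. Such a rule exists by Lemma 1 and Theorem 1. Otherwise give all channels to the first nonempty overflow queue, at the rates attaining $c_{ij}$.

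The user controllers pass each user's fluctuations to the other users in the same bins. The bin controllers then move the pooled fluctuations along the band.

### 4.3 Unknown arrival rates

When a frame is due to start at absolute time $t\ge1$, let $\hat\lambda_i$ be the empirical arrival rate plus $t^{-1/3}$, and let $\hat\varepsilon=1-\rho(\hat\lambda)$. If $\hat\varepsilon>0$ and the resulting frame length is at most $t$, run the frame with $(\hat\lambda,\hat\varepsilon)$ in place of $(\lambda,\varepsilon)$. Otherwise, and at $t=0$, run an idle frame of one slot. We call the complete policy *Relay*.

## 5 A delay bound

Define
$$\Psi(N,\rho)=\frac{N}{\sqrt{1-\rho}}+\frac{(\log N)^{3/2}}{1-\rho}.$$

**Theorem 2.** *Under (A1)–(A3), Relay is throughput-optimal: for every $\lambda$ with load $\rho<1$,*
$$\overline Q\le C\,\Psi(N,\rho).$$
*In particular, $\overline D\le C\,\Psi(N,\rho)$ for $\rho\ge1/2$. The constant depends only on $M,b,a,\mu_0$.*

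**Proof.** See Appendices C–E.

The bound improves $N/(1-\rho)$ by a factor of order $\min\{(1-\rho)^{-1/2},\,N/(\log N)^{3/2}\}$. At load $1-1/N$, the delay bound falls from $N^2$ to $N^{3/2}$. For fixed $N$ and $\rho\to1$, the coefficient of $1/(1-\rho)$ falls from $N$ to $(\log N)^{3/2}$. Perfect estimates are a special case, so the theorem also applies to the multi-rate model of [6] with independent channels.

## 6 Optimality of the bound

**Theorem 3.** *There are absolute constants $c_0>0$ and $\rho_0<1$ such that the following hold for all $N\ge2$ and $\rho\in[\rho_0,1)$, even for policies that know $\lambda$.*

*(a) In the system of Section 3.1, every policy has $\overline D\ge c_0\Psi(N,\rho)$.*

*(b) There is a system of load $\rho$, with independent channel states but dependent estimates, in which every policy has $\overline D\ge c_0N/(1-\rho)$. It satisfies (A2) and (A3) with $M=b=1$, $\mu_0=1/2$ and $a=3$.*

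**Proof.** See Appendix F.

## 7 Conclusions

Under (A1)–(A3), the optimal mean delay has worst-case order $N/\sqrt{1-\rho}+(\log N)^{3/2}/(1-\rho)$ for $\rho\ge\rho_0$. One policy attains it without knowing the traffic. That policy uses the full law of the channels and estimates and is much more complicated than MaxWeight; we make no claim about its computational cost. It remains open to find a simple policy with the same guarantee, to determine the dependence on $M$, and to treat arrivals with only two moments.

## Appendix A

**Proof of Theorem 1.** The mean service vectors of static rules form a convex set. It is closed under decreasing coordinates within $\mathbb R_+^N$, since transmissions can be cancelled at random. It is compact, being a continuous image of a countable product of simplices. For $w\ge0$, maximizing channel by channel shows that its support function is $h(w)$. Hence it equals $\Lambda$.

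If $w\cdot\lambda>h(w)$ for some $w\ge0$, then $\mathbb E[w\cdot Q(t)]$ grows linearly under every policy. If $0<\rho<1$, use the static rule with mean $\lambda/\rho$. Each queue with $\lambda_i>0$ is then driven by i.i.d. increments with negative mean and finite variance, and so is stable. ∎

## Appendix B

**Proof of Lemma 1.** Let $\tilde h(w)=\sum_j\mathbb E\max_iw_i\tilde c_{ij}$. Since $\mathbb EU_{ij}\ge1-3\varepsilon/4$,
$$(1-3\varepsilon/4)h\le\tilde h\le(1-\varepsilon/4)h.$$
Hence $\tilde h(w)-w\cdot\lambda\ge\varepsilon\mu_0\|w\|_\infty/4$, and $\tilde h(w)-w\cdot\lambda-\sum_i\log w_i$ has a minimizer $w^*\in(0,\infty)^N$. Ties at positive values have probability zero, so $\tilde h$ is differentiable at $w^*$ with gradient $\nu$. Therefore $\nu_i=\lambda_i+1/w_i^*>\lambda_i$.

On channel $j$ we have $\pi(d\omega)=e^{-\kappa_j\{\omega'\succ\omega\}}\kappa_j(d\omega)\le\kappa_j(d\omega)$. The joint law of the top offer $\omega'$ and the second offer $\omega$ is
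$$\mathbf 1\{\omega'\succ\omega\}\,\kappa_j(d\omega')\,\pi(d\omega)\ \ge\ \mathbf 1\{\omega'\succ\omega\}\,\pi(d\omega')\,\pi(d\omega).$$
So, for a set $E$ of offers on this channel,
$$\mathbb P(\text{some offer lies in }E)\ge\sum_{\mathcal C}\big[\pi(E\cap\mathcal C)+\operatorname{inv}(E\cap\mathcal C)\big], \tag{3}$$
where for $E\subset\mathcal C$ we put
$$\operatorname{inv}(E)=(\pi\otimes\pi)\{(\omega',\omega):\omega'\in\mathcal C\setminus E,\ \omega\in E,\ \omega'\succ\omega\}.$$

Let $E\subset\mathcal C$ and $s=\pi(E)$. Within $\mathcal C$, the set $\{x\le s\}$ also has mass $s$, and
$$\operatorname{inv}(E)=\int_Ex\,d\pi-\frac{s^2}2=\int_{E\triangle\{x\le s\}}|x-s|\,d\pi.$$
Also $\int_Ez\,d\pi\le\int_{\{x\le s\}}z\,d\pi+\int_{E\triangle\{x\le s\}}|z|\,d\pi$. Subtracting gives
$$\int_Ez\,d\pi\le\operatorname{inv}(E)+\operatorname{cost}_{\mathcal C}(z). \tag{4}$$

Now take any $w\ge0$ and let $E_y=\{\omega:w_{i(\omega)}c(\omega)>y\}$. This set misses $\mathcal C$ once $y\ge bq\|w\|_\infty$. Integrating the left side of (3) for $E_y$ over $y$, and summing over channels, gives $\tilde h(w)$. By (2)–(4),
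$$w\cdot m(z)=\int_0^\infty\!\!\int_{E_y}(1+z)\,d\pi\,dy\le\tilde h(w)+b\|w\|_\infty\sum_{\mathcal C}q\operatorname{cost}_{\mathcal C}(z)\le(1-\varepsilon/8)h(w).$$
Finally, $m(z)\ge0$ because $z\ge-1$. ∎

## Appendix C

This appendix, Appendix D and Lemma 4 concern one frame, run with the true $\lambda$. There the constants $C$ do not depend on $C_1$ or $C_2$, provided these are large enough. The arguments are unchanged if the 3 in (A3) is replaced by another constant.

**The noise.** Write $\mathbb E_t$ for expectation given the history before slot $t$. Let $v_i=A_i(t)+\tilde\mu_i(t)+4\nu_i$ and $v=\sum_iv_i\le|A(t)|+5Mb$. We have $\lambda_i\le\nu_i$ and $m_i(t)\le2\nu_i$. Also $\tilde\mu(t)$ is conditionally independent of $A(t)$, and (A3) gives $\mathbb Ee^{|A|/a}\le1+3|\lambda|\le C$. Hence
$$\mathbb E_t\xi_i=0,\qquad|\xi_i|+\nu_i\le v_i,\qquad\mathbb E_t[v_ie^{v/a}]\le C\nu_i. \tag{5}$$

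Suppose that $|\Delta_i|\le v_i\min\{1/(4a),\,g_ie^{v/(4a)}\}$, with $g_i$ known before slot $t$. By Cauchy–Schwarz, $(\sum_i\Delta_i)^2\le ve^{v/(2a)}\sum_ig_i^2v_i$. Using $e^y\le1+y+y^2e^{|y|}$ and (5), we get
$$\log\mathbb E_te^{\sum_i\Delta_i}\le\sum_i\mathbb E_t\Delta_i+C\sum_i\nu_ig_i^2. \tag{6}$$

Take deterministic coefficients with $|g_{is}|\le g$ and $\sum_{i,s}\nu_ig_{is}^2\le V$. Then (6) and the maximal inequality for exponential supermartingales give, for $u>0$,
$$\mathbb P\Big(\max_{t\le T}\Big|\sum_{s<t}\sum_ig_{is}\xi_i(s)\Big|>C(\sqrt{Vu}+gu)\Big)\le2e^{-u}. \tag{7}$$

Let $\Xi_i(t)=\sum_{s<t}\xi_i(s)$ and $\gamma_i=\nu_i/B_i^2$. We have $B_i\ge C_1/d$ and $B_i\ge B\nu_i/b$. With (7), this yields
$$\sum_iB_i\le(M+1)B,\qquad\gamma_i\le1,\qquad\gamma_iT\le bK,\qquad\big\|\max_t|\Xi_i(t)|\big\|_4\le C\sqrt K\,B_i. \tag{8}$$

**The user controllers.** For bin $k$ of a band $\mathcal C$, let $\operatorname{dist}(\omega)$ be the distance from $x(\omega)$ to $[(k-1)\delta,k\delta]$, and put
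$$F(t)=\int_{\mathcal C}|\theta_{i(\omega)}(t)|\ \mathbf 1\{\operatorname{dist}(\omega)\le2|\theta_{i(\omega)}(t)|\}\,d\pi.$$

**Lemma 2.**

*(a) Always $|z|\le\min(1,CKd)$.*

*(b) $\|\max_t|Z_i(t)|\|_2\le CB_i$ for each $i$.*

*(c) For each $t$, with probability at least $1-CK^{-8}$, every bin of every band has $F(t)\le Cd\delta$.*

**Proof.** Let $\psi_i=\min(\varphi_i,3n)$ and $\beta_i=2(1+\psi_i)^{3/2}/B_i$. Differentiation gives $|\varphi_i'|=2\sqrt{\psi_i}(1+\psi_i)/B_i$. Almost everywhere,
$$|\varphi_i'|\le\beta_i,\qquad0\le\varphi_i''\le\beta_i^2,\qquad|(\log\beta_i)'|\le\beta_i,$$
$$\varphi_i'^2\ge\psi_i/B_i^2,\qquad\beta_i^2\le2\varphi_i'^2+32/B_i^2.$$
Also $\beta_i\le16n^{3/2}d/C_1\le16Kd/C_1\le16/C_1$. Take $C_1\ge64\max(a,\Gamma)$ and $C_2\ge36$. Then $\beta_i\le1/(4a)$, $|\theta_i|\le Kd/4\le1/4$ and $3d\le1/2$, which proves (a).

For an active user, let $\Delta_i=\varphi_i(Z_i(t+1))-\varphi_i(Z_i(t))$. The step of $Z_i$ is at most $v_i$, and along it $\beta_i$ changes by a factor of at most $e^{v/(4a)}$. Taylor's formula and (5) give
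$$\mathbb E_t\Delta_i\le\nu_i(-\Gamma\varphi_i'^2+C\beta_i^2),$$
with the functions evaluated at $Z_i(t)$. For $\alpha_i\in[0,1]$, apply (6) with $g_i=\alpha_i\beta_i$. Summing over active users,
$$\log\mathbb E_te^{\sum\alpha_i\Delta_i}\le\sum\alpha_i\nu_i(-\Gamma\varphi_i'^2+C\beta_i^2)\le\sum\alpha_i\gamma_i(C-\varphi_i). \tag{9}$$
The constant in the middle expression does not depend on $\Gamma$. We fix $\Gamma$ to be twice that constant plus one, which gives the last inequality.

By (9), the process $e^{\varphi_i(Z_i)}$, stopped on deactivation, has conditional mean increments at most $C\gamma_i$. So user $i$ is deactivated during the frame with probability at most $(1+C\gamma_iT)e^{-3n}\le CK^{-2}$. Moreover,
$$\max_t|Z_i|\le3B_i+2\max_t|\Xi_i|\,\mathbf 1\{i\text{ is deactivated}\}.$$
Hölder's inequality and (8) prove (b).

For (c), let $\Phi_i(t)=\varphi_i(Z_i(t))\mathbf 1\{i\text{ is active at }t\}\le3n$. By (9),
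$$\mathbb Ee^{\sum_i\alpha_i\Phi_i(t+1)}\le e^{C\sum_i\alpha_i\gamma_i}\ \mathbb Ee^{\sum_i\alpha_i(1-\gamma_i)\Phi_i(t)}.$$
Iterating back to time 0, we obtain for every set $I$ of users
$$\mathbb E\prod_{i\in I}e^{\Phi_i(t)}\le e^{C|I|}. \tag{10}$$

Fix a bin. Let $F_i$ be the contribution of user $i$ to $F$, and put $u=2^\ell n$. We bound $F_i$ in two ways. First, $|\theta_i|\le C\sqrt n(1+\Phi_i)/B_i$, while $B_i\ge B4^{-\ell}\pi_i(\mathcal C)$ and $d\delta=8^\ell\eta$. For large $C_1$ this gives
$$\frac{uF_i}{d\delta}\le\frac{Cn^{3/2}}{\eta B}(1+\Phi_i)\le\frac{1+\Phi_i}2.$$
Second, $|\theta_i|\le d(1+\Phi_i)^{3/2}$ and $d\le\delta$. So the indicator in $F$ is at most $9(1+\Phi_i)^3(1+\operatorname{dist}/\delta)^{-2}$, and
$$\frac{F_i}{d\delta}\le9(1+\Phi_i)^{9/2}p_i,\qquad p_i=\frac1\delta\int_{\mathcal C}\Big(1+\frac{\operatorname{dist}}\delta\Big)^{-2}d\pi_i,\qquad\sum_ip_i\le3.$$

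Since $e^y\le1+ye^y$, the two bounds give $e^{uF_i/(d\delta)}\le1+Cup_ie^{\Phi_i}$. Multiply over $i$, expand the product, and apply (10):
$$\mathbb Ee^{uF/(d\delta)}\le\prod_i(1+Cup_i)\le e^{Cu}.$$
So $F\le Cd\delta$ except with probability $e^{-9u}$. There are at most $MK$ bins per level, and $MK\sum_\ell e^{-9\cdot2^\ell n}\le CK^{-8}$. ∎

## Appendix D

**The bin controllers.** We use the following case of Talagrand's Ellipsoid Theorem [18, Section 4.1].

> The set $\{y\in\ell^2:\sum_{k\ge1}k^2y_k^2\le1\}$ has an increasing sequence of partitions $\mathcal A_j$, with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, such that $\sum_{j\ge0}(2^j\operatorname{diam}\mathcal A_j(y))^2$ is bounded uniformly in $y$. Here $\mathcal A_j(y)$ is the part containing $y$.

For a full bin $k$, let $P_k(t)=\sum_{s<t}(\chi_k(s)-\delta\zeta_k(s))$.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-CK^{-8}$ on which, for all full bins and all times in the frame,*
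$$\zeta_1+\dots+\zeta_k\le d,\qquad|P_k|\le6L.$$

**Proof.** Fix a band with full bins, and let $\sigma^2=\delta\tau/q$. The parameters satisfy
$$L^2/\sigma^2=4^\ell\eta B\ge C_1n^{3/2},\qquad Lq=4^\ell B/K\ge C_1n. \tag{11}$$

View each pair (block $r$, bin $k$) as a unit square, whose weight is the sum of $\chi_k$ over the block. Note that $\pi_i(\mathcal C)/\nu_i\le16/(bq)$. For a fixed signed sum of the weights of $\Delta$ distinct squares, (7) therefore applies with $g=C/q$ and $V=C\sigma^2\Delta$. Except with probability $2e^{-u}$, such a sum has absolute value at most
$$C(\sigma\sqrt{\Delta u}+u/q). \tag{12}$$

An *excursion* assigns heights $k_r\in\{1,\dots,\bar k\}$ to an interval of blocks. Its region consists of the squares $(r,k)$ with $k\le k_r$, and has weight $\sum_rY_{k_r}(r)$. The boundary of the region, without its base, is a lattice path from the horizontal axis back to that axis. The length $p$ of this path is at most $3K^2$.

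Let $\mathcal E$ be the event that, in every band with full bins:

- every partial sum of a $\chi_k$ from the start of a block, within that block, has absolute value at most $L$;
- every excursion of length $p$ has weight at most $Lp$.

*Probability of $\mathcal E$.* At most $CK$ bands have full bins. By (7) with $u=12n$ and (11), the first condition fails with probability at most $CK^{-8}$.

For the second, fix the band, the first block and $p$. There are at most $3^p$ such excursions. Parametrize each path at constant speed by $f:[0,1]\to\mathbb R^2$, with $f(0)=0$.

Take two such paths $f,\tilde f$ and close them along the axis. Almost every point in exactly one of the two regions has different winding numbers for the two curves. It therefore lies in the image of $(\alpha,s)\mapsto(1-\alpha)f(s)+\alpha\tilde f(s)$. The Jacobian of this map is at most $p$ times the distance between $f(s)$ and $\tilde f(s)$. So the two regions differ in at most $p\|f-\tilde f\|_{L^2}$ squares.

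Each $f$ is $p$-Lipschitz, so its cosine coefficients satisfy $\sum_{k\ge0}(1+k)^2\|\hat f_k\|^2\le Cp^2$. The Ellipsoid Theorem gives partitions of the excursions for which $\Delta_j(f):=p\operatorname{diam}\mathcal A_j(f)$ satisfies
$$\sum_j(2^j\Delta_j(f))^2\le Cp^4. \tag{13}$$

Let $J$ be the least integer with $2^J\ge2p$, so that $J\le Cn$. Replace $\mathcal A_J$ by the partition into singletons. Choose a representative in each part of each $\mathcal A_j$, $j\le J$, and link it to the representative of its parent. Level $j$ has at most $2^{2^j}$ links.

Apply (12) with $u=2^j+12n$ to the weight difference along each link of level $j$. Apply it with $u=12n$ to the root, whose area is at most $p^2$. Except with probability $Ce^{-12n}$, every excursion then has weight at most
$$C\sigma\Big(p\sqrt n+\sum_{j<J}\sqrt{(2^j+n)\Delta_j}\Big)+\frac Cq\sum_{j\le J}(2^j+n).$$
By Hölder's inequality and (13), $\sum_{j<J}\sqrt{2^j\Delta_j}\le CJ^{3/4}p$. Also $\sum_j\sqrt{\Delta_j}\le Cp$, because $\Delta_j\le Cp^22^{-j}$. So the weight is at most $Cp(\sigma n^{3/4}+n/q)$, which by (11) is at most $Lp$ for large $C_1$. There are at most $CK^4$ choices of band, first block and $p$. Hence $\mathbb P(\mathcal E^c)\le CK^{-8}$.

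*Consequences of $\mathcal E$.* Unrolling the recursion, with $k_0=k_{r+1}=0$, gives
$$H_0(r)=\max_{k_1,\dots,k_r}\Big\{\sum_{s=1}^r\big(Y_{k_s}(s)-L\mathbf 1\{k_s>0\}\big)-L\sum_{s=0}^r|k_{s+1}-k_s|\Big\}.$$
Each sequence splits into excursions, and each excursion contributes its weight minus $L$ times its length. So $H_0(r)=0$ and $G_0(r)=0$ on $\mathcal E$.

By construction, $G_k\le L$ and $|H_k-H_{k-1}|\le L$. Hence $|G_k-G_{k-1}|\le3L$, so no clipping occurs, and $\zeta_1+\dots+\zeta_k=G_k/(\delta\tau)\le d$.

Write $\nabla H_k=H_k-H_{k-1}$. During block $r+1$, $P_k$ is the sum of $\nabla H_k(r)-\nabla H_k(0)$, a fraction of $G_k(r)-G_{k-1}(r)$ (absent for $r=0$), and a partial block sum of $\chi_k$. These are bounded by $2L$, $3L$ and $L$. ∎

## Appendix E

Let $Q^*$ be the sum over users of the largest length of the current queue during the frame, including its end.

**Lemma 4.** $\|Q^*\|_2\le CB$.

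**Proof.** *Skipped slots.* Suppose that $\mathcal E$ holds, and that the event of Lemma 2(c) holds at time $t$. Then $|\bar\theta_k|\le F/\delta\le Cd$, so $|z-\theta|\le Cd$ everywhere.

Let $s$ lie in the interval of bin $k$. The integral of $z$ over a full bin $k'$ is $\delta\zeta_{k'}$, so
$$\int_{\mathcal C\cap\{x\le s\}}z\,d\pi\le\delta(\zeta_1+\dots+\zeta_{k-1})+F+Cd\delta\le Cd\delta.$$
Furthermore,
$$(|z|-|x-s|)^+\le(|\theta|-|x-s|/2)^++(Cd-|x-s|/2)^+.$$
The right side integrates to at most $F+Cd^2\le Cd\delta$. Therefore $q\operatorname{cost}_{\mathcal C}(z)\le Cqd\delta=C2^{-\ell}\eta$, and (2) holds for large $C_2$. So slot $t$ is not skipped.

If $n_{\rm sk}$ is the number of skipped slots, Lemma 2(c) and Minkowski's inequality now give $\|n_{\rm sk}\mathbf 1_{\mathcal E}\|_2\le CTK^{-4}$.

*Net input.* Let $W_i(t)=\Xi_i(t)-\sum_{s<t}\int c\,z(s)\,d\pi_i$. We have $A_i-\tilde\mu_i\le\xi_i-(m_i-\nu_i)$. The queue recursion and Lemma 2(a) therefore give
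$$Q^*\le NMb+2\sum_i\max_t|W_i(t)|+CKd\,n_{\rm sk}. \tag{14}$$
Substituting the definition of $z$, and using $\sum_{s<t}\nu_i\theta_i(s)=\Xi_i(t)-Z_i(t)$, we find
$$W_i=Z_i+\sum_{\text{full bins}}\Big(\frac1\delta\int_{\rm bin}c\,d\pi_i\Big)\Big(P_{\rm bin}-\sum_{i'}\frac{\pi_{i'}({\rm bin})}{\nu_{i'}}Z_{i'}\Big).$$
The first factor sums over $i$ to at most $bq$. Also $\sum_{\rm bins}bq\,\pi_{i'}({\rm bin})\le16\nu_{i'}$. A band has at most $1/\delta$ full bins, and $qL/\delta=2^{-\ell}B$. So on $\mathcal E$,
$$\sum_i\max_t|W_i|\le17\sum_i\max_t|Z_i|+12MbB.$$
Now $N\le B$ and $KdT=K^2B$. Hence (14), (8) and Lemma 2(b) give $\|Q^*\mathbf 1_{\mathcal E}\|_2\le CB$.

Without using $\mathcal E$, the definition of $W_i$, (14), (8) and Lemma 2(a) give $\|Q^*\|_4\le CK^2B$. Therefore $\|Q^*\mathbf 1_{\mathcal E^c}\|_2\le CK^2B\,\mathbb P(\mathcal E^c)^{1/4}\le CB$. ∎

**Proof of Theorem 2.** Let $\varepsilon=1-\rho$. Call a frame *regular* if it starts at a time $t\ge t_0$ at which every empirical rate is within $t^{-1/3}$ of the true rate. Choose $t_0$, depending on the system, so large that a regular frame is not idle and satisfies
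$$\hat\lambda\ge\lambda,\qquad\varepsilon/2\le\hat\varepsilon\le\varepsilon,\qquad|\hat\lambda-\lambda|\le T^{-3}.$$
This is possible because $T$ is bounded for $\hat\varepsilon\ge\varepsilon/2$.

Condition on the past at the start of a regular frame. For comparison, add independent Poisson arrivals with rates $\hat\lambda-\lambda$. The enlarged arrivals have mean $\hat\lambda$ and satisfy (A3) with a larger constant, so Lemma 4 applies to them.

The two runs agree unless an added packet arrives. That event has probability at most $T^{-2}$ and is independent of the real arrivals. On it, $Q^*$ is at most the number of real arrivals, whose $L^2$ norm is at most $CT$. So the real frame also has $\|Q^*\|_2\le C_3B$, where $C_3$ does not depend on $C_2$.

Let $V$ and $V'$ be the total overflow backlog at the start of this frame and of the next. While that backlog is positive, it decreases in each slot with conditional probability at least $p_0=\hat\varepsilon\mu_0/(8Mb)$. So we can couple
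$$V'\le(V-O)^++Q^*,\qquad O\sim\text{Binomial}(T,p_0).$$
Since $\hat\varepsilon T=C_2B$, we can fix $C_2$ so large that $\mathbb EO\ge(C_3+1)B$. From now on $C$ may depend on $C_1$ and $C_2$. Conditionally on the past,
$$\mathbb E[V'^2-V^2]\le\mathbb EO^2+\mathbb EQ^{*2}+2V\,\mathbb E[Q^*-O]\le CB^2-2BV.$$

Since $N/d\le2\max(1/\eta,N/\sqrt\eta)$ and $n\le\log_2N$, we have $B\le C\Psi$. Also $|Q|\le V+Q^*$ throughout the frame, and $T/2\le C_2B/\varepsilon\le T$. Therefore
$$\mathbb E\Big[\sum_{s\in\text{frame}}|Q(s)|+\frac{C_2}\varepsilon(V'^2-V^2)\ \Big|\ \text{past}\Big]\le C\Psi T. \tag{15}$$

An irregular frame starting at time $t$ ends by time $2t+1$. For it, the quantity in brackets is bounded by a polynomial in $t$ and the number of arrivals up to that time. By (A3), the probability that such a frame starts at $t$ decays faster than any power of $t$. By Cauchy–Schwarz, all irregular frames together contribute a finite expectation.

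Sum over the frames that start before time $t$. The terms in $V^2$ telescope, and regular frames have bounded length. So (15) gives $\sum_{s<t}\mathbb E|Q(s)|\le C\Psi t+O(1)$ as $t\to\infty$. Hence $\overline Q\le C\Psi$. The delay bound follows from $|\lambda|\ge\mu_0\rho$. ∎

## Appendix F

**Proof of Theorem 3.** Let $\varepsilon=1-\rho\le1/2$. Here $c$ and $C$ denote absolute positive constants. Since $|\lambda|\le1$, it suffices to bound $\overline Q$, which we may assume finite. Let $D_i(t)\in\{0,1\}$ be the number of departures from queue $i$.

*Step 1: the square-root term.* Choose horizons $t\to\infty$ along which $\mathbb E|Q(t)|$ is bounded and the time averages of all expectations below converge. Write $\langle\cdot\rangle$ for the limits. Then $\langle D_i\rangle=\lambda_i$ and $\sum_i\langle Q_i\rangle\le\overline Q$.

A slot is a *miss at $i$* if $i$ is the first user reporting 1 and $D_i=0$. Let $\alpha_i(t)$ be its probability given the history before the slot, and let $\alpha=\sum_i\langle\alpha_i\rangle$.

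Take $w_i=3-i/N$. Define the loss in a slot as $\max_iw_ic_{i1}$ minus the mean of $w\cdot D$ given the history, the estimates and the decision. The loss is nonnegative, and by (1) its average is $\varepsilon w\cdot\nu^\circ\le3\varepsilon$.

Let $0\le y\le1/2$. A miss loses at least $y$, unless a second user reporting 1 lies within $yN$ indices of the first. That exception has probability at most $y$. So $3\varepsilon\ge y(\alpha-y)$, and taking $y=\alpha/2$ gives
$$\alpha\le\sqrt{12\varepsilon}. \tag{16}$$

Fix $i\ge2$. Then $1/(6N)\le\lambda_i\le1/2$ and $\mathbb E_tD_i\ge\lambda_i-\alpha_i(t)$. Let $L_i=1+\langle Q_i\rangle$ and $f(y)=((4L_i-y)^+)^2$. On $[0,\infty)$ this function is bounded and convex, with $-8L_i\le f'\le0$. If $Q_i\le2L_i$, it is quadratic over the range of one step, and that step has second moment at least $\operatorname{Var}A_i\ge1/(12N)$. Therefore
$$\mathbb E_t\big[f(Q_i(t+1))-f(Q_i(t))\big]\ge-8L_i\alpha_i(t)+\frac{\mathbf 1\{Q_i(t)\le2L_i\}}{12N}.$$
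Averaging and using Markov's inequality gives $\langle\alpha_i\rangle\ge1/(192NL_i)$. By Cauchy–Schwarz,
$$\overline Q+N\ge\sum_{i\ge2}L_i\ge\frac{(N-1)^2}{192N\alpha}\ge\frac N{768\alpha}. \tag{17}$$
By (16), $\overline Q\ge cN/\sqrt\varepsilon$ once $\varepsilon$ is below an absolute constant.

*Step 2: a Gaussian estimate.* A *staircase* in a $K\times K$ grid is a set $\{(r,k):k\le k_r\}$ with $0\le k_1\le\dots\le k_K\le K$. Let $\mathcal G_K$ be the expected largest weight of a staircase when the squares have independent standard normal weights. We claim that
$$\mathcal G_K\ge cK(\log K)^{3/4}\qquad(K\ge2). \tag{18}$$
We use Shor's lower bound for up-right matching [19], in the form given by Hall's theorem.

> Give $s$ independent uniform points of the unit square independent fair signs. The expected maximum of the sum of the signs in a set, over sets closed under moving up and right, is at least $c\sqrt s(\log s)^{3/4}$.

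Take $s=uK^2$ with $u=\lceil\log K\rceil$. Let $J$ be the largest number of points in a grid square. A Chernoff bound gives $\mathbb EJ\le Cu$. After a reflection, each set in Shor's theorem differs from a staircase within at most $2K$ squares, one on each diagonal.

Given the positions, replace the signs by standard normals, and then add independent normals to raise the variance of every square to $J$. By Jensen's inequality, the first change reduces the expected maximum over staircases by at most a constant factor, and the second does not reduce it. So
$$cK\sqrt u(\log K)^{3/4}\le CKu+C\sqrt u\,\mathcal G_K.$$
This proves (18) for large $K$. The remaining cases follow from $\mathcal G_K>0$.

*Step 3: the logarithmic term.* Let $K=\lceil\sqrt N\rceil$. Split the users into $K$ consecutive groups, each of size at least $N/(2K)$. Split a window $[t-T,t)$ into $K$ equal blocks, where $T$ is a multiple of $K$.

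Give square $(r,k)$ the centered number of arrivals to group $k$ in block $r$. These weights are independent, with variances at least $cT/K^2$. By the $L^1$ central limit theorem [20], a sum of independent centered variables bounded by 1 can be coupled to a normal of the same variance with mean error at most $C$. By (18) and Jensen's inequality, the best staircase has expected weight at least $c\sqrt T(\log N)^{3/4}-CN$.

Let $(k_r)$ be this staircase, which depends only on the arrivals. For $s$ in block $r$, let $w(s)$ equal 2 on the first $k_r$ groups and 1 on the others. Since $w(s)$ is nondecreasing in $s$ and $Q\ge0$, summation by parts gives
$$2|Q(t)|\ge\sum_{s=t-T}^{t-1}w(s)\cdot(A(s)-D(s)).$$
Given all the arrivals, the channels and estimates of slot $s$ keep their law and remain independent of the past. By (1), the conditional mean of $w(s)\cdot D(s)$ is at most $w(s)\cdot\nu^\circ\le w(s)\cdot\lambda+2\varepsilon$. Hence, for all $t\ge T$,
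$$2\,\mathbb E|Q(t)|\ge c\sqrt T(\log N)^{3/4}-2\varepsilon T-CN.$$
Take $T$ to be a small constant times $(\log N)^{3/2}/\varepsilon^2$, rounded up to a multiple of $K$. Then $\overline Q\ge c(\log N)^{3/2}/\varepsilon-CN$. Step 1 gives $N\le C\overline Q$, so the two bounds combine to prove (a).

*Step 4: dependent estimates.* Let the channel states be independent fair bits. Choose one ON user uniformly, if there is one, and set $S_i=1$ for that user only. Its effective rate is 1. Every other user has effective rate at most $1/2$, because being ON only lowers the chance that a given other user is chosen.

Take independent Bernoulli arrivals with $\lambda_i=\rho(1-2^{-N})/N$. Serving the chosen user attains $h(1,\dots,1)=1-2^{-N}$, so the load is $\rho$. With $w=(1,\dots,1)$, the average loss is at most $\varepsilon$ and every miss loses at least $1/2$. Hence $\alpha\le2\varepsilon$. The proof of (17) is unchanged, and gives (b). ∎
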